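# Sharp Efficiency Bounds for Regression Based on Differences of Residuals

Claude

*Autonomous unpublished manuscript*

Generalized S-estimators and Wilcoxon regression estimate a slope from pairwise differences of residuals, and are often recommended for asymmetric errors. We determine the highest efficiency that a smooth location-invariant kernel of $l$ residuals can give, for iid errors with finite Fisher information that are independent of the carriers. For continuous carriers with four moments, the bound is attained by an adaptive estimator with a 50% breakdown point. For pairs, the infimum of the bound over log-concave error laws is zero. This conclusion extends to every objective function of the distribution of pairwise differences whose minimizer has an influence function. Triples give full efficiency whenever the characteristic function of the errors vanishes on no interval, which includes all log-concave laws. For errors on a half-line with a Lipschitz log-density, such as exponential errors, every additional residual helps: the smallest sandwich standard error has exact order $n^{-(1-2^{-l})}$.

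KEY WORDS: Asymmetric errors; Breakdown point; Generalized S-estimator; Influence function; Nonregular regression; U-statistic.

## 1. INTRODUCTION

A regression method that resists many outliers tends to waste information when there are none. For instance, S-estimators with a 50% breakdown point cannot exceed a Gaussian efficiency of 33% (Hössjer 1992). Croux, Rousseeuw, and Hössjer (1994), hereafter CRH, passed this limit by minimizing a scale of the pairwise differences of the residuals. Their generalized S-estimators (GS-estimators) include the least quartile difference (LQD) estimator. Pairwise differences also underlie Wilcoxon regression (Jaeckel 1972), least trimmed differences (Stromberg, Hössjer, and Hawkins 2000), and the estimators of Honoré and Powell (1994).

CRH recommended GS-estimators for asymmetric errors, because a difference of two errors is always symmetric. They also expected kernels of more than two residuals to be more efficient. This raises two questions. How much information about the slope can pairs recover when the errors are skewed? And how many residuals must a kernel compare to recover all of it?

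In this article we answer both questions. Section 2 gives the efficiency bound for each order, and a high-breakdown estimator that attains it. Section 3 identifies exactly what pairs lose, and shows that even at log-concave errors the loss can be arbitrarily close to 100%. Section 4 shows that three residuals remove the loss, if the Fisher information is finite and the characteristic function has no interval of zeros. Section 5 treats densities that jump at their lower endpoint and have a Lipschitz logarithm beyond it. There the best sandwich standard errors at orders $2,3,4,\ldots$ are of size $n^{-3/4}, n^{-7/8}, n^{-15/16},\ldots$

Without restrictions on the estimator, full efficiency is classical (Bickel 1982), and at normal errors it can be combined with a high breakdown point (Gervini and Yohai 2002). The closest bounds for restricted classes are those of Hössjer (1992) for S-estimators and of Feng, Kao, Xu, and Samworth (2024) for convex M-estimators. We know of no earlier bound of this kind for differences under asymmetric errors.

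Sections 3 and 4 use a known fact. Pairs determine only the modulus of a characteristic function, whereas triples usually determine its phase as well, up to translation (Kagan, Linnik, and Rao 1973; Yellott and Iverson 1992). What is new is the resulting price in efficiency, and the sequence of rates in Section 5.

## 2. EFFICIENCY AT A GIVEN ORDER

Consider iid observations from the model

$$y_i=\beta^tu_i+\alpha+\varepsilon_i,\qquad i=1,\ldots,n,\tag{1}$$

where $u_i\in\mathbb R^{p-1}$ is independent of $\varepsilon_i$. The errors have density $f$ and characteristic function $\varphi$. Throughout we assume the following.

**(G)** $E|u|^4<\infty$, and no hyperplane contains $u$ with positive probability.

The intercept plays no role, so we take $Eu=0$ and write $\Sigma=E[uu^t]$. Except in Section 5 we also assume the following.

**(F)** The density $f$ is absolutely continuous, and $\lambda=-f'/f$ satisfies $I=E\lambda^2(\varepsilon)<\infty$.

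Norms and inner products are those of $L^2(f)$. We put $\hat m(\omega)=\int e^{i\omega x}m(x)\,dx$.

A *kernel of order* $l\ge2$ is a function $\rho(r_1,\ldots,r_l)$ with bounded continuous first and second derivatives that is unchanged when its arguments are permuted or shifted by a common constant. Let $U(r_1,\ldots,r_n)$ be its average over all subsets of size $l$. Minimizing $U$ over the residuals $r_i(b)=y_i-b^tu_i$ leads to the equation

$$\sum_i u_i\psi_i=0,\qquad\text{where }\psi_i=\frac nl\,\frac{\partial U}{\partial r_i}.\tag{2}$$

At $b=\beta$ the left side has covariance $nE[\psi_1^2]\Sigma$ and expected derivative $-nE[\partial_1\psi_1]\Sigma$. The sandwich covariance matrix (Godambe 1960) is therefore $v_n(\rho)\Sigma^{-1}$, with

$$v_n(\rho)=\frac{E[\psi_1^2]}{n\,(E[\partial_1\psi_1])^2}.\tag{3}$$

We read (3) as $\infty$ when the denominator vanishes.

Call $\chi(x)=E\,\partial_1\rho(x,\varepsilon_2,\ldots,\varepsilon_l)$ the *score* of the kernel. It has mean zero, by shift invariance. Let $H_l$ be the closure in $L^2(f)$ of the scores of order $l$, so that $H_2\subset H_3\subset\cdots$. Let $\lambda_l$ be the projection of $\lambda$ on $H_l$, and put

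$$I_l=\|\lambda_l\|^2,\qquad e_l(f)=I_l/I.$$

**Theorem 1.** Under (F), every kernel of order $l$ satisfies $nv_n(\rho)\ge1/I_l$ for all $n\ge l$. Moreover, $n\inf_\rho v_n(\rho)\to1/I_l$.

(The proofs are collected in the Appendix.) Thus $e_l(f)$ bounds the efficiency even if the kernel is chosen with knowledge of $f$ and $n$.

We now construct one estimator that reaches this bound at every $f$. Take a smooth even function $a\ge0$, $a\not\equiv0$, with compact support and nonincreasing on $(0,\infty)$. Put $\rho_0=1-(a*a)/(a*a)(0)$ and

$$s_n(b)=\sup\Big\{t>0:\ \sum_{i<j}\rho_0\Big(\frac{r_i(b)-r_j(b)}t\Big)\ge\binom n2-\binom{h_p}2+1\Big\},$$

where $h_p=[(n+p+1)/2]$. A minimizer $\tilde\beta$ of $s_n$ is a GS-estimator in the sense of CRH. Let $\hat\sigma=s_n(\tilde\beta)$.

Next consider the smooth kernels of order $l$ that vanish when the range of their arguments is large. Fix a sequence $\rho_1,\rho_2,\ldots$ whose span is dense among them, for uniform convergence of first derivatives. Scale each $\rho_k$ so that its derivatives of orders one to three are bounded by $(1+\text{range})^{-2}$.

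For $k\le M=\lceil\log n\rceil$, let $\psi_{ki}$ be the weight in (2) for the kernel $\rho_k(\cdot/\hat\sigma)$ at the residuals of $\tilde\beta$. Define

$$\hat\Gamma_{jk}=\frac1n\sum_i\psi_{ji}\psi_{ki},\qquad \hat z_k=\frac1n\sum_i\partial_i\psi_{ki},\qquad \hat c=(\hat\Gamma+M^{-1}\mathrm{Id})^{-1}\hat z .$$

This is a penalized series fit to $\lambda$, in the manner of Cox (1985) and Newey (1988). With $\hat\Sigma$ the sample covariance matrix of the $u_i$, we take the step

$$\hat\beta=\tilde\beta+\frac{\hat\Sigma^{-1}}{\hat c^t\hat z}\ \frac1n\sum_iu_i\sum_k\hat c_k\psi_{ki}.\tag{4}$$

If (4) is undefined or gives $s_n(\hat\beta)>2\hat\sigma$, then we put $\hat\beta=\tilde\beta$ instead.

**Theorem 2.** Under (G) and (F), we have $I_l>0$ and

$$\sqrt n(\hat\beta-\beta)\to N(0,\Sigma^{-1}/I_l)$$

in distribution. At every sample with $n>p$ in which no $\binom p2$ of the differences $u_i-u_j$ $(i<j)$ lie on a hyperplane through the origin, $\hat\beta$ has the maximal breakdown point $([(n-p)/2]+1)/n$.

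Hence a high breakdown point costs no asymptotic efficiency, and any loss is due to the order alone.

## 3. PAIRWISE DIFFERENCES

The influence functions that CRH obtained for the GS- and LQD estimators are multiples of $\bar\psi(\varepsilon)\Sigma^{-1}u$. Here $\bar\psi=\psi*f$, and $\psi$ is an odd function or an odd signed measure. Wilcoxon regression and least squares have the same form. The efficiency of such an estimator is $\langle\bar\psi,\lambda\rangle^2/(I\|\bar\psi\|^2)$. Define

$$N=\{h\in L^2(f):\ \widehat{hf}(\omega)\,\overline{\varphi(\omega)}\text{ is real for all }\omega\}.$$

**Theorem 3.** Assume (F).

(a) The orthogonal complement of $H_2$ is $N$, so that

$$I_2=\min_{h\in N}\|\lambda-h\|^2.\tag{5}$$

If $\psi$ is an odd function with $E\psi^2(\varepsilon_1-\varepsilon_2)<\infty$, or an odd finite signed measure, then $\psi*f\in H_2$.

(b) If $f$ is symmetric and $\varphi$ vanishes on no interval, then $e_2(f)=1$.

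(c) Suppose that $\log f$ is Lipschitz on $\mathbb R$ and that $\varphi$ has no zeros. Put $f_t=f(\cdot+t)$. Then $e_2(f)=1$ if and only if

$$\int f\log(f/f_t)=\int f_t\log(f_t/f)\qquad\text{for all }t.$$

Formula (5) has a simple explanation. Suppose that symmetric noise, with a distribution depending on $u_i$, is added to each error. Given the carriers, the differences are still symmetric, so a pairwise estimator remains centered at $\beta$. It must therefore ignore the part of $\lambda$ that such perturbations can imitate. Their scores include $(f_t+f_{-t})/f$ and the even Bhattacharyya (1946) scores $f''/f,\ f''''/f,\ldots$, when these are square integrable. At a symmetric density they are orthogonal to $\lambda$, but at a skewed density they need not be.

**Theorem 4.**

(a) For the gamma density with shape $k>2$, the space $N$ is spanned by the functions $f^{(2j)}/f$ with $0\le4j<k$. In particular, $e_2=1$ for $2<k\le4$, and

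$$e_2=1-\frac{2(k-4)}{(k-3)(k+2)}\qquad\text{for }4<k\le8 .$$

(b) Let the error be the sum of a standard exponential variable and an independent variable with an even density, and assume (F). Let $I_-$ and $I_+$ be the integrals of $\lambda^2f$ over the negative and positive half-lines. Then

$$e_2(f)\le4I_-I_+/I^2.\tag{6}$$

(c) The infimum of $e_2(f)$ over the log-concave densities satisfying (F) is zero.

*Remark 1.* The extreme value density $f(x)=\exp(x-e^x)$ is the error law in Weibull regression. With $Z=e^\varepsilon$ standard exponential, we have $\lambda=Z-1$ and $h=f''/f=Z^2-3Z+1$. Thus $I=1$, $\langle\lambda,h\rangle=1$, and $\|h\|^2=5$, so (5) gives $e_2\le4/5$. Wilcoxon regression already has efficiency $12(\int f^2)^2=3/4$ here, so no pairwise kernel can improve on it by much.

The loss does not come from the form of the objective function. Let $J$ be *any* real function of a distribution on the line. For a joint distribution $K$ of $(u,y)$, let $T(K)$ be the value of $b$ that minimizes $J$ at the distribution of $r_1(b)-r_2(b)$. We say that $T$ has the square integrable influence function IF at the model distribution $K_0$ if the following holds.

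**(I)** For each bounded $g$ with $Eg=0$, the minimizer $T((1+tg)K_0)$ is unique for small $t$ and has derivative $E[\mathrm{IF}\,g]$ at $t=0$. The same derivative formula holds along model (1); that is, $E[\mathrm{IF}\,\lambda(\varepsilon)u^t]=\mathrm{Id}$.

**Theorem 5.** Under (F) and (I), every bounded $h\in N$ satisfies

$$E[\mathrm{IF}\,\mathrm{IF}^t]\ge\Sigma^{-1}/\|\lambda-h\|^2 .$$

Consequently, for each $\eta>0$ there is a log-concave density at which every such $T$ satisfying (I) has efficiency below $\eta$.

## 4. HIGHER-ORDER KERNELS

One more residual changes the picture completely.

**Theorem 6.** Assume (F).

(a) If $\varphi$ vanishes on no interval, then $H_3$ contains every function of mean zero in $L^2(f)$. Hence $e_3(f)=1$.

(b) For every $f$, we have $e_l(f)\to1$ as $l\to\infty$.

(c) There is a symmetric density satisfying (F) with $e_l(f)<1$ for all $l$.

The condition in (a) holds for infinitely divisible laws, whose characteristic functions have no zeros. It also holds if $Ee^{t\varepsilon}<\infty$ for some $t\ne0$. In that case $\varphi$ is the boundary value of a function analytic in a strip, and so it cannot vanish on an interval. This covers all log-concave laws and all laws on a half-line. At each of these laws with finite information, the estimator (4) with $l=3$ is fully efficient.

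*Table 1. Highest Efficiency of Pairs and of Triples*

| Error distribution | Order 2 | Order 3 |
|---|---|---|
| Normal, logistic, Cauchy | 1 | 1 |
| Gamma, shape 4 | 1 | 1 |
| Gamma, shape 6 | 5/6 | 1 |
| Extreme value | between 3/4 and 4/5 | 1 |
| Infimum over log-concave laws satisfying (F) | 0 | 1 |

## 5. ERROR DENSITIES WITH A JUMP

Many skewed laws start with a jump, and then the Fisher information is infinite. We replace (F) by the following condition.

**(J)** $f(x)=0$ for $x<0$, and $\log f$ is finite and Lipschitz on $[0,\infty)$.

Examples are the exponential, shifted Pareto, half-logistic, and half-Cauchy laws. In such models the slope can be estimated at the rate $1/n$ (Smith 1994). We allow the kernel to depend on $n$ and $f$, and put

$$\delta_n=n^{-(1-2^{-l})}.$$

**Theorem 7.** Assume (J) and fix $l\ge2$. There are constants $0<c<C$, depending on $f$ and $l$, such that for all large $n$

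$$c\,\delta_n^2\le\inf_\rho v_n(\rho)\le C\delta_n^2,$$

where the infimum is over all kernels of order $l$. The upper bound holds for kernels that depend only on $n$ and $l$. If the carriers are bounded and satisfy (G), then the objective functions of these kernels have a local minimizer at distance $O_P(\delta_n)$ from $\beta$.

The exponent can be understood as follows. The information lies in the residuals next to the jump, and a shift-invariant kernel can recognize them only by their lack of neighbors on the left. One comparison narrows the candidates from $n$ residuals to about $\sqrt n$. A second comparison, on a finer scale, narrows them to $n^{1/4}$, and so on. The lower bound says that no kernel does better than taking one square root per comparison. A similar sequence of scales occurs in batched bandit problems (Perchet, Rigollet, Chassang, and Snowberg 2016).

*Remark 2.* The lower bound concerns the sandwich variance (3), which is the variance of the linearized estimator. It does not cover estimators whose error is not described by that variance. The last assertion of Theorem 7 concerns a local minimizer, and we make no claim about the global one.

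## 6. OUTLOOK

The symmetry of pairwise differences spares us any assumption on the skewness of the errors, but it also prevents us from using that skewness. For smooth skewed errors, the step from pairs to triples is the one that matters. At a jump, each further order gains a power of $n$.

Some questions remain. Our kernels need not be monotone, so GS-estimators with a monotone $\rho$-function obey the bound (5) but may fall short of it. Theorem 6 allows all kernels of three residuals. It does not say what can be achieved with the functions of their standard deviation that CRH proposed. Finally, a direct evaluation of an objective of order three takes $O(n^3)$ operations, and we have not studied faster algorithms or the finite-sample behavior of (4).

## APPENDIX: PROOFS

We will use Hoeffding's (1948) formula. Let $W$ be a U-statistic of order $d$ in $n'\ge2d$ iid variables, and let $g_j$ be the conditional expectation of its symmetric kernel given $j$ arguments. Then

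$$EW^2=\sum_{j=0}^d\pi_jEg_j^2,\qquad \operatorname{var}W\le\sum_{j=1}^d\pi_jEg_j^2.\tag{A.1}$$

Here $\pi_j=\binom dj\binom{n'-d}{d-j}/\binom{n'}d$ lies between two positive multiples of $(n')^{-j}$. We write $\check f(x)=f(-x)$.

### Proof of Theorem 1

We have $E[\psi_1\mid\varepsilon_1]=\chi(\varepsilon_1)$, and hence $E\psi_1^2\ge\|\chi\|^2$. Integration by parts gives

$$E\partial_1\psi_1=E\chi'(\varepsilon)=\langle\chi,\lambda\rangle=\langle\chi,\lambda_l\rangle .$$

The bound follows from the Cauchy–Schwarz inequality. For a fixed kernel, (A.1) applied conditionally on $\varepsilon_1$ gives $E\psi_1^2\to\|\chi\|^2$. Letting $\chi$ approach $\lambda_l$ yields the limit. ∎

### Proof of Theorem 2

For the asymptotic statement we may take $\beta=0$.

*The initial estimator.* Let $R_n(b,t)$ be the average of $\rho_0((r_i(b)-r_j(b))/t)$ over pairs, and let $R(b,t)$ be its mean. We have $1-\rho_0(x)=\int\cos(\omega x)\,\nu(d\omega)$, where the probability measure $\nu$ has density proportional to $\hat a^2$. Therefore

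$$R(b,t)=1-\int|\varphi(\omega/t)|^2\,|Ee^{i\omega b^tu/t}|^2\,\nu(d\omega).$$

By (G), $R(b,t)>R(0,t)$ for $b\neq0$, and $R(b,t)\to1$ as $|b|\to\infty$. The Hessian in $b$ at zero is a positive multiple of $\Sigma$. In particular $E\rho_0''(\varepsilon_1-\varepsilon_2)>0$, so $I_l\ge I_2>0$.

The density of $\varepsilon_1-\varepsilon_2$ is positive near zero and $\rho_0''(0)>0$. Hence $R(0,t)$ decreases from 1 to 0 with negative derivative. Define $\sigma$ by $R(0,\sigma)=3/4$.

The function $\rho_0$ is a mixture of indicators of sets $\{|x|>c\}$, and slabs form a Vapnik–Chervonenkis class. By the uniform law of large numbers for U-statistics (Nolan and Pollard 1987), $\sup_{b,t}|R_n-R|\to0$. It follows that $\hat\sigma\to\sigma$ and $\tilde\beta\to0$.

By the definition of $s_n$, the point $\tilde\beta$ minimizes $R_n(\cdot,\hat\sigma)$, and $R_n(\tilde\beta,\hat\sigma)=3/4+O(1/n)$. Both $\nabla_bR_n(0,t)$ and its $t$-derivative are centered U-statistics. Thus $\nabla_bR_n(0,t)=O_P(n^{-1/2})$ uniformly for $t$ near $\sigma$. The first and second derivatives of $R_n$ converge to those of $R$ uniformly near $(0,\sigma)$. The mean value theorem now gives first $\tilde\beta=O_P(n^{-1/2})$ and then $\hat\sigma-\sigma=O_P(n^{-1/2})$.

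*The fitted score.* Let $\chi_k$ be the score of $\rho_k(\cdot/\sigma)$. These scores span a dense subspace of $H_l$. To see this, multiply any kernel by a smooth cutoff of $\sum(r_i-r_j)^2/L^2$, mollify it, and let $L\to\infty$. The gradients stay bounded and converge pointwise, so the scores converge in $L^2(f)$.

For $j,k\le M$ put $\Gamma_{jk}=\langle\chi_j,\chi_k\rangle$ and $z_k=\langle\chi_k,\lambda\rangle$. The vector $c=(\Gamma+M^{-1}\mathrm{Id})^{-1}z$ minimizes $\|\sum c_k\chi_k-\lambda\|^2+|c|^2/M$. Comparison with fixed finite combinations shows that

$$\chi^{(n)}=\sum_kc_k\chi_k\to\lambda_l\ \text{ in }L^2(f),\qquad c^tz\to I_l.\tag{A.2}$$

By the scaling of the $\rho_k$, the following bounds are uniform in $j$ and $k$. When computed at $(b,t)=(0,\sigma)$, the quantities $\psi_{ki}-\chi_k(\varepsilon_i)$, $\hat\Gamma_{jk}-\Gamma_{jk}$, and $\hat z_k-z_k$ have mean square $O(1/n)$. Moving to $(\tilde\beta,\hat\sigma)$ changes $\hat\Gamma_{jk}$ and $\hat z_k$ by $O_P(n^{-1/2})$. Both regularized inverses have norm at most $M$. Hence, for some constant $A$, we have $|c|=O(M^A)$ and $|\hat c-c|=O_P(M^An^{-1/2})$. Also $\hat c^t\hat z\to I_l$ in probability.

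*The step.* Let $S_k(b,t)=n^{-1}\sum_iu_i\psi_{ki}$, computed at $(b,t)$. At $(0,\sigma)$ it equals $n^{-1}\sum u_i\chi_k(\varepsilon_i)$ up to a term of mean square $O(n^{-2})$. Its derivatives there are $-z_k\Sigma$ in $b$ and $0$ in $t$, up to terms of mean square $O(1/n)$. For $t$ near $\sigma$, its second derivatives are bounded by a constant times $n^{-1}\sum(1+|u_i|^3)$. Since $M=\lceil\log n\rceil$, Taylor's formula gives

$$\sum_k\hat c_kS_k(\tilde\beta,\hat\sigma)=\frac1n\sum_iu_i\chi^{(n)}(\varepsilon_i)-(c^tz)\Sigma\tilde\beta+o_P(n^{-1/2}).$$

Together with (A.2), this shows that the right side of (4) equals

$$(nI_l)^{-1}\Sigma^{-1}\sum_iu_i\lambda_l(\varepsilon_i)+o_P(n^{-1/2}).$$

Its scale $s_n$ tends to $\sigma$, so the step is accepted with probability tending to one. Asymptotic normality follows.

*Breakdown.* Consider all samples obtained by replacing at most $[(n-p)/2]$ observations. The proofs of theorems 2 and 3 of CRH show that, uniformly over these samples, $s_n(0)$ is bounded and $s_n(b)\to\infty$ as $|b|\to\infty$. Since $s_n(\hat\beta)\le2s_n(0)$, the estimate stays bounded. No regression equivariant estimator has a higher breakdown point (Rousseeuw and Leroy 1987, p. 125). ∎

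### Proof of Theorem 3

(a) A kernel of order two is an even function of $r_1-r_2$. Its score is $\psi*f$, where $\psi$ is the odd derivative of that function. For $h\in L^2(f)$ and $m=hf$ we have

$$\langle\psi*f,h\rangle=\int\psi(x)\,(m*\check f)(x)\,dx.\tag{A.3}$$

The Fourier transform of $m*\check f$ is $\hat m\bar\varphi$. If $h\perp H_2$, then the choice $\psi(x)=\sin\omega x$ shows that $h\in N$. Conversely, if $h\in N$, then $m*\check f$ is even and (A.3) vanishes for odd $\psi$.

Fubini's theorem justifies (A.3) whenever $E\psi^2(\varepsilon_1-\varepsilon_2)<\infty$. It also does so for finite signed measures $\psi$, because $f$ is bounded and continuous. In both cases $\psi*f\in N^\perp=H_2$.

(b) Take the center of symmetry to be zero. Then $\varphi$ is real, and nonzero on a dense set. So $h\in N$ implies that $\widehat{hf}$ is real, which means that $h$ is even. As $\lambda$ is odd, it is orthogonal to $N$.

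(c) Here $\lambda$ is bounded. The two integrals are $D(t)$ and $D(-t)$, where $D(t)=\int f\log(f/f_t)$. Moreover, $D'(t)=E\lambda(\varepsilon+t)=(\lambda*\check f)(t)$.

The bounded function $h_t=(f_t+f_{-t})/f$ belongs to $N$, and $\langle\lambda,h_t\rangle=D'(t)+D'(-t)$. Thus $e_2=1$ forces $D'$ to be odd, and $D$ to be even.

Conversely, suppose that $D'$ is odd. Let $F_j$ be the Fejér kernel, whose transform is supported on $[-j,j]$. Because $|\varphi|^2$ has no zeros, Wiener's division lemma gives an even integrable $k_j$ with $\hat k_j=\hat F_j/|\varphi|^2$. The function $\psi=D'*k_j$ is odd and bounded, and $\psi*f=\lambda*F_j$. This converges to $\lambda$ boundedly and almost everywhere. By (a), $\lambda\in H_2$. ∎

### Proof of Theorem 4

(a) Take $h\in N$ and $m=hf$. Since $m$ is integrable and vanishes on the negative half-line, the function

$$\hat m(\omega)/\varphi(\omega)=\hat m(\omega)(1-i\omega)^k$$

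is analytic and polynomially bounded in the upper half-plane. It is continuous up to the real axis, where it is real and even. By Schwarz reflection and Liouville's theorem, it is an even polynomial. Hence $m$ is a linear combination of even derivatives of $f$.

If $f^{(2j)}$ is the highest of these, then $h$ behaves like a multiple of $x^{-2j}$ near zero. This is in $L^2(f)$ exactly when $4j<k$. Conversely, for $4j<k$ the transform of $f^{(2j)}$ is $(-1)^j\omega^{2j}\varphi$, so $f^{(2j)}/f\in N$.

For $k\le4$ the space $N$ consists of the constants, and $e_2=1$. For $4<k\le8$ it is spanned by $1$ and $h=f''/f$, and $h$ has mean zero. From $E\varepsilon^{-j}=\Gamma(k-j)/\Gamma(k)$ we obtain

$$I=\frac1{k-2},\qquad\langle\lambda,h\rangle=\frac{-2}{(k-2)(k-3)},\qquad\|h\|^2=\frac{2(k+2)}{(k-2)(k-3)(k-4)}.$$

Substitute these in $e_2=1-\langle\lambda,h\rangle^2/(I\|h\|^2)$.

(b) Let $g$ be the even density. Then $f+f'=g$ and $\varphi=\hat g/(1-i\omega)$. Put $q(x)=f(-|x|)$. Checking the two half-lines separately gives

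$$m(x):=\operatorname{sign}(x)f'(x)=q(x)-q'(x)-f(x).$$

Consequently

$$\hat m\bar\varphi=(1+i\omega)\hat q\,\frac{\hat g}{1+i\omega}-|\varphi|^2=\hat q\hat g-|\varphi|^2,$$

which is real. So $h=\operatorname{sign}(x)\lambda(x)$ belongs to $N$. We have $\|h\|^2=I$ and $\langle\lambda,h\rangle=I_+-I_-$. Using the best multiple of $h$ in (5) gives $I_2\le I-(I_+-I_-)^2/I$, which is (6).

(c) In (b), let $g$ be the uniform density on $[-1,1]$ convolved with a Laplace density of scale $\tau\le1$. Then $f$ is a convolution of log-concave densities and is itself log-concave. Also $|\lambda|\le1/\tau$.

The density $g$ is even and unimodal, with $g\le1/2$ and $g(1)\ge1/5$. For $x\ge0$ we have

$$f(x)\ge\int_0^1e^{-t}g(x-t)\,dt\ge(1-e^{-1})\,g(\max(x,1))\ge g(x)/4 .$$

Hence $|\lambda|=|1-g/f|\le3$ on the positive half-line, and $I_+\le9$.

As $\tau\to0$, we have $f(x)\to(1-e^{-x-1})/2$ and $f'(x)\to e^{-x-1}/2$ on $(-1,1)$. The limit of $f'^2/f$ is not integrable at $-1$, so $I\to\infty$ by Fatou's lemma. By (6), $e_2\le36/I\to0$. ∎

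### Proof of Theorem 5

Constants belong to $N$, and centering $h$ does not increase $\|\lambda-h\|$. So assume that $Eh(\varepsilon)=0$, and put $m=hf$. For a bounded function $w$, let $K_t=(1+t\,w(u)h(\varepsilon))K_0$.

Because $\hat m\bar\varphi$ is real, the characteristic function of $r_1(\beta+b)-r_2(\beta+b)$ under $K_t$ equals

$$E\Big[e^{-i\omega b^t(u_1-u_2)}\Big\{|\varphi|^2+t\,\big(w(u_1)+w(u_2)\big)\hat m\bar\varphi+t^2w(u_1)w(u_2)|\hat m|^2\Big\}\Big].$$

Interchanging $u_1$ and $u_2$ shows that this is even in $b$. The objective therefore takes the same value at $\beta+b$ and $\beta-b$, and uniqueness gives $T(K_t)=\beta$.

By (I), $E[\mathrm{IF}\,w(u)h(\varepsilon)]=0$. Approximating the coordinates of $u$ by bounded functions, we find that $Z=(\lambda-h)(\varepsilon)\,u$ satisfies $E[\mathrm{IF}\,Z^t]=\mathrm{Id}$. The Cauchy–Schwarz inequality yields

$$E[\mathrm{IF}\,\mathrm{IF}^t]\ge(E[ZZ^t])^{-1}=\Sigma^{-1}/\|\lambda-h\|^2 .$$

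The last assertion follows because the functions $h$ used for Theorem 4(c) are bounded. ∎

### Proof of Theorem 6

Let $h\perp H_l$ have mean zero, and put $m=hf$. Use as kernels the symmetrized real and imaginary parts of $\exp(i\sum\omega_jr_j)$. This gives

$$\sum_{j=1}^l\omega_j\hat m(\omega_j)\prod_{k\ne j}\varphi(\omega_k)=0\qquad\text{whenever }\sum_j\omega_j=0.\tag{A.4}$$

(a) Let $l=3$, and define $\theta(\omega)=\omega\hat m(\omega)/\varphi(\omega)$ on $\Omega=\{\varphi\ne0\}$. By (A.4), $\theta$ is odd, and $\theta(\omega+\eta)=\theta(\omega)+\theta(\eta)$ whenever the three arguments lie in $\Omega$.

Being continuous, $\theta$ is linear on some interval $(-\delta,\delta)\subset\Omega$. Its slope is $\hat m(0)=0$. Therefore $\theta$ takes equal values at any two points of $\Omega$ less than $\delta$ apart. Since $\Omega$ is dense, $\theta$ vanishes on $\Omega$. By continuity $\hat m=0$, and so $h=0$.

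(b) Suppose that $h$ has mean zero and is orthogonal to every $H_l$. As in (a), $\hat m$ vanishes near zero. Given $\omega$, take $l$ large and apply (A.4) with $\omega_1=\omega$ and $\omega_2=\cdots=\omega_l=-\omega/(l-1)$. This gives $\omega\hat m(\omega)=0$, so $h=0$. The union of the increasing spaces $H_l$ is thus dense among the functions of mean zero.

(c) Let $f(x)$ be proportional to $\{\sin(x-1)/(x-1)\}^4+\{\sin(x+1)/(x+1)\}^4$. Then $f\ge c/(1+x^4)$ for some $c>0$, the function $\lambda$ is bounded, and $\varphi$ vanishes outside $[-4,4]$.

A score of order $l$ has the form

$$\chi(x)=\int\partial_1\rho(0,y_2,\ldots,y_l)\prod_{j=2}^lf(x+y_j)\,dy .$$

Let $m$ be a real Schwartz function whose transform vanishes on $[-4(l-1),4(l-1)]$. Then $\int\chi m=0$ for every score, and $m/f\in L^2(f)$.

If $\lambda$ belonged to $H_l$, it would follow that $\int\lambda m=0$ for all such $m$. Then $\lambda$ would have compact spectrum, and would extend to an entire function. From $f'=-\lambda f$, the entire function $f$ would have no zeros. As $f$ is of exponential type, it would equal $e^{c_1x+c_2}$, which is not a density. ∎

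### Proof of Theorem 7

Put $d=l-1$. Constants $C$ do not depend on $n$. We write $f'$ for the almost everywhere derivative, which is zero on the negative half-line. By (J), $|f'|\le Cf$, so both $f$ and $f'$ are bounded and integrable.

*Lower bound.* Take any kernel and put $V=E\psi_1^2$. The constants in this part do not depend on the kernel. Integration by parts gives

$$|E\partial_1\psi_1|=\Big|f(0)\chi(0)+\int\chi f'\Big|\le C\big(|\chi(0)|+\sqrt V\big).\tag{A.5}$$

Given $\varepsilon_1=x$, the differences $\varepsilon_j-x$ are iid with density $f_x=f(\cdot+x)$. The weight $\psi_1$ is a U-statistic of order $d$ in these differences, with kernel $g(y)=\partial_1\rho(0,y)$. Note that $g$ does not depend on $x$.

Let $g_j^x$ be the result of integrating $d-j$ arguments of $g$ against $f_x$, and put

$$A_j(x)=n^{-j}\int(g_j^x)^2f_x^{\otimes j}.$$

Then $A_0(x)=\chi^2(x)$. Since $f$ is bounded below on $[0,1]$, (A.1) gives

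$$\int_0^1A_j(x)\,dx\le CV,\qquad j=0,\ldots,d.\tag{A.6}$$

Let $0\le x\le z\le1$. By (J) we have $f_x\le Cf_z$. Also $\int(f_x-f_z)^2/f_z\le Cz$, because the interval $[-z,-x)$ contributes $O(z)$ and the remaining part contributes $O(z^2)$. Writing $f_x=f_z+(f_x-f_z)$ in each integrated argument, we obtain

$$g_j^x=\sum_{i=0}^{d-j}\binom{d-j}i\int g_{j+i}^z(\cdot,y)\,(f_x-f_z)^{\otimes i}(y)\,dy .$$

The Cauchy–Schwarz inequality now gives

$$A_j(x)\le C\sum_{i=0}^{d-j}(nz)^iA_{j+i}(z).\tag{A.7}$$

Put $\gamma_j=2^{j-d}$ and $t_j=\gamma_jn^{\gamma_j-1}/2$, so that $2t_j\le t_{j+1}$ and $2t_d=1$. We show by downward induction on $j$ that

$$A_j(x)\le CV/t_j\qquad\text{for }0\le x\le t_j.\tag{A.8}$$

By (A.6) there is a $z\in[t_j,2t_j]$ with $A_j(z)\le CV/t_j$. This bounds the term $i=0$ of (A.7), which is the only term when $j=d$. For $i\ge1$ we have $z\le t_{j+i}$, and the induction hypothesis gives

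$$(nz)^iA_{j+i}(z)\le CVn^{1+(i-2^i)\gamma_j}\le CVn^{1-\gamma_j},$$

because $2^i-i\ge1$. This proves (A.8).

At $j=0$ and $x=0$ we find $\chi^2(0)\le CVn^{1-2^{-d}}$. By (3) and (A.5), $v_n(\rho)\ge cn^{-2+2^{-d}}=c\,\delta_n^2$.

*Upper bound.* Define the widths $w_k=n^{2^{-k}-1}$ for $k=0,\ldots,d$. They satisfy

$$w_0=1,\qquad nw_k\ge1,\qquad w_k=\frac{w_{k-1}}{nw_k},\qquad \delta_n^2=\frac{w_d}n.\tag{A.9}$$

By a *product* we mean a function

$$P(r_0,\ldots,r_d)=\prod_{k=1}^d\frac1{w_k}\,\kappa_k\Big(\frac{r_k-r_0}{w_k}\Big),$$

where the $\kappa_k$ are fixed smooth functions with support in $[-1,1]$ and integral zero. Let the $r_k$ be iid with density $f$. For $B\subset\{0,\ldots,d\}$, let $P_B$ be the conditional expectation of $P$ given the $r_k$ with $k\in B$.

**Lemma 1.** Every product satisfies $|EP|\le Cw_d$, and $EP_B^2\le Cn^{|B|-1}w_d$ for each nonempty $B$.

*Proof of Lemma 1.* Given $r_0=x$, the factors are independent. The $k$th factor has second moment at most $C/w_k$, and its mean is

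$$\mu_k(x)=\int\kappa_k(t)f(x+w_kt)\,dt .$$

This mean is bounded. It is $O(w_k)$ for $x>w_k$, since $\int\kappa_k=0$. Hence $E|\mu_k|+E\mu_k^2\le Cw_k$, which gives $|EP|\le Cw_d$. For $P_B$ we distinguish three cases.

(i) Suppose that $0\in B$. Let $j$ be the largest index outside $B$, with $j=0$ if there is none. By (A.9),

$$EP_B^2\le Cw_j\prod_{k\in B\setminus\{0\}}w_k^{-1}\le Cn^{|B|-1}w_j\prod_{k>j}(nw_k)^{-1}=Cn^{|B|-1}w_d .$$

This uses $\int\kappa_k=0$ only for $k\notin B$.

(ii) Suppose that $0\notin B$ and $d\notin B$. Minkowski's inequality for the integral over $r_0$ gives

$$EP_B^2\le C(E|\mu_d|)^2\prod_{k\in B}w_k^{-1}\le Cw_d^2\prod_{k\in B}w_k^{-1}\le Cn^{|B|-1}w_d,\tag{A.10}$$

because $w_k^{-1}\le w_d^{-1}\le n$.

(iii) Suppose that $0\notin B$ and $d\in B$. Let $\tilde\kappa$ be the compactly supported primitive of $\kappa_d$. The last factor of $P$ is minus the $r_0$-derivative of $\tilde\kappa((r_d-r_0)/w_d)$. Integrate by parts in $r_0$.

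The boundary term at $r_0=0$ contributes a mean square of at most $Cw_d^2\prod_{k\in B}w_k^{-1}$, which is bounded as in (A.10). Each other term is the conditional expectation of $\zeta(r_0)Q$, where

$$|\zeta|\le Cw_d/w_{d-1}=C/(nw_d)$$

and $Q$ has the form of a product, but with $\tilde\kappa$ in its last factor. Now $Q$ vanishes unless $|r_0-r_d|\le w_d$, an event of conditional probability at most $Cw_d$. By the Cauchy–Schwarz inequality and case (i), such a term has mean square at most

$$C(nw_d)^{-2}\,w_d\,EQ_{B\cup\{0\}}^2\le C(nw_d)^{-1}\,n^{|B|-1}w_d .$$

This proves the lemma. ∎

Choose a smooth $\kappa$ with support in $[-1,1]$ such that $\int\kappa=0$, $\int_0^1\kappa=1$, and $\kappa(0)=-1$. Let $P$ be the product with all $\kappa_k=\kappa$, and let $\rho$ be its symmetrization.

A partial derivative of order $m$ of $\rho$ is a finite sum of products, with permuted arguments and with coefficients $O(w_d^{-m})$. Apply (A.1) conditionally on $\varepsilon_1$, and then Lemma 1. This yields

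$$E\psi_1^2\le C\sum_{j=0}^dn^{-j}\,w_d^{-2}\,n^jw_d\le C/w_d.\tag{A.11}$$

Because $\partial_0P=-\sum_{k\ge1}\partial_kP$, we have

$$l\,E\partial_1\psi_1=\sum_{k\ge1}E\partial_k^2P+\sum_{j,k\ge1}E\partial_j\partial_kP=2E\partial_d^2P+O(1/w_{d-1}),$$

again by Lemma 1. Write $w=w_d$. Then

$$E\partial_d^2P=w^{-2}\int f(x)\prod_{k<d}\mu_k(x)\Big\{\int\kappa''(t)f(x+wt)\,dt\Big\}dx .$$

For $x\ge0$ the expression in braces equals

$$-f(0)\kappa'(-x/w)-w\int\kappa'(t)f'(x+wt)\,dt .$$

The second term has $L^1$ norm $o(w)$, because $\int\kappa'=0$ and translation is continuous in $L^1$. The first term vanishes for $x>w$. On $[0,w]$, the function $f$ and each $\mu_k$ with $k<d$ tend uniformly to $f(0)$. Since $\int_0^1\kappa'(-t)\,dt=\kappa(0)=-1$, we conclude that

$$l\,E\partial_1\psi_1=\big(2f(0)^l+o(1)\big)/w_d.\tag{A.12}$$

By (3), (A.11), and (A.12), $v_n(\rho)\le Cw_d/n=C\delta_n^2$.

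*The local minimizer.* Let the carriers be bounded, and let $L_n(b)$ be the objective function of $\rho$ at $\beta+b$. A derivative of order $m$ of $L_n$ at zero is a U-statistic. Its kernel is a finite sum of products in the errors, multiplied by bounded functions of the carriers and by coefficients $O(w_d^{-m})$. By Lemma 1 and (A.1), it has mean $O(w_d^{1-m})$ and standard deviation $O(w_d^{-m}\delta_n)$. The mean gradient is zero, and the mean Hessian is $\Sigma$ times (A.12).

Note that $\delta_n/w_d=n^{-2^{-l}}$, and that all derivatives of order $q$ are bounded everywhere by $Cn^dw_d^{-q}$. Expand $L_n$ to a fixed order $q>l\,2^l$. For each $R$ we obtain, uniformly in $|v|\le R$,

$$n\{L_n(\delta_nv)-L_n(0)\}=v^tZ_n+f(0)^l\,v^t\Sigma v+o_P(1),\qquad Z_n=O_P(1).$$

Given $\eta>0$, choose $R$ so large that, for all large $n$, this expression is positive on the sphere $|v|=R$ with probability above $1-\eta$. On that event $L_n$ has a local minimizer in $|b|<R\delta_n$. ∎
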